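# A short proof of minimax optimality for the entropic map: The semi-discrete case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of the optimal transport map from $P$ to $Q$, given $n$ independent samples from each. Here $P$ has a density bounded above and away from zero on a compact convex set, and $Q$ has finitely many atoms whose masses are bounded below. Pooladian, Divol and Niles-Weed proved that the entropic Brenier map with regularization $\varepsilon\asymp n^{-1/2}$ attains the minimax rate $n^{-1/2}$ in squared $L^2(P)$ loss. We give an elementary proof of the stronger bound $C(\varepsilon+n^{-1/2})$, valid for every $n\ge1$ and $\varepsilon>0$, with $C$ independent of the spacing of the atoms. The proof combines a monotonicity property of the estimator, an estimate along line segments, and Hoeffding's inequality. We also give short proofs of the matching lower bound and of an $n^{-1/d}$ lower bound for the nearest-neighbor estimator, both on two-atom examples.

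## 1 Introduction

Let $P$ and $Q$ be compactly supported probability measures on $\mathbb R^d$, where $P$ has a density. Among the maps that push $P$ forward to $Q$, there is a $P$-a.e. unique minimizer $T_0$ of
$$\int\tfrac12\|x-T(x)\|^2\,dP(x),$$
called the optimal transport map [Bre91]. The statistical problem is to recover $T_0$ from independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$.

Much of the theory assumes that $T_0$ is Lipschitz [HR21, MBNWW21, PNW21]. Pooladian, Divol and Niles-Weed [PDNW23] treated the *semi-discrete* case, where $Q$ has finite support and $T_0$ is piecewise constant. Under assumptions (A) and (B) of Section 3, they showed that the entropic estimator $\hat T_\varepsilon$ of [SDF+18, PNW21] has risk $O(n^{-1/2})$ when $\varepsilon\asymp n^{-1/2}$ and $n$ is large. They also showed that this rate is optimal, and that the 1-Nearest-Neighbor (1NN) estimator can have risk $\gtrsim n^{-1/d}$.

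Their upper bound passes through the population entropic map. It requires an approximation theorem for that map, a stability inequality for entropic maps, and a stability result for dual potentials based on strong convexity of the semi-dual. The two samples are then handled by separate arguments.

The proof given here needs none of these steps. The estimator is determined by one weight per atom, and it is accurate unless these weights, suitably normalized, are far apart. If they are far apart, their sorted list has a large gap. The atoms above the gap then receive too much mass, which contradicts the marginal constraint unless one of finitely many *fixed* sample averages is far from its mean.

### Main contributions

1. For $P$ with density bounded above and away from zero on a compact convex support, and $Q$ finitely supported with masses bounded below, we prove
$$\mathbb E\|\hat T_\varepsilon-T_0\|_{L^2(P)}^2\lesssim\varepsilon+n^{-1/2}$$
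for all $n\ge1$ and $\varepsilon>0$, together with a tail bound (Theorem 3.1). This contains the upper bound of [PDNW23] and shows that every $\varepsilon\lesssim n^{-1/2}$ achieves the same rate.
2. The only outside inputs to this proof are the standard formulas for $T_0$ and $\hat T_\varepsilon$, and Hoeffding's inequality. In particular, it uses no strong convexity, no convergence theorem for entropic potentials, and no empirical process theory.
3. For completeness, we prove the minimax lower bound and the lower bound for the 1NN estimator, with $P$ uniform on a cube and $Q$ supported on two points (Propositions 4.1 and 4.2).

### Notation

We write $[J]=\{1,\dots,J\}$. The closed ball of center $a$ and radius $r$ is $B(a;r)$, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$, with $\omega_0=1$. The empirical measures of the two samples are $P_n$ and $Q_n$. If $\nu$ is supported on $\{y_1,\dots,y_J\}$ and $S\subseteq[J]$, then $\nu(S)$ stands for $\nu(\{y_j:j\in S\})$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$ and $\varepsilon$.

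## 2 Background on optimal transport

### 2.1 Semi-discrete optimal transport

Let $P$ have a density and compact support $\Omega$. Let $Q=\sum_{j=1}^Jq_j\delta_{y_j}$, with distinct atoms and positive masses.

**Proposition 2.1** ([Bre91, AHA98]). *There is $\psi\in\mathbb R^J$ such that, with*
$$\ell_j(x):=\langle x,y_j\rangle-\psi_j,\qquad \varphi_0:=\max_{j\in[J]}\ell_j,\qquad L_j:=\{x\in\Omega:\ell_j(x)=\varphi_0(x)\},$$
*we have $T_0=y_j$ $P$-a.e. on $L_j$. Conversely, a gradient of a convex function that pushes $P$ to $Q$ equals $T_0$ $P$-a.e.*

The *Laguerre cells* $L_j$ are closed and cover $\Omega$. Any two of them meet within a hyperplane, so $P(L_j)=q_j$.

### 2.2 Entropic optimal transport

For $\varepsilon>0$, the entropic plan between $P_n$ and $Q_n$ is the coupling $\gamma$ that minimizes
$$\iint\tfrac12\|x-y\|^2\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,\|\,P_n\otimes Q_n).$$
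Its density with respect to $P_n\otimes Q_n$ has the form $e^{(\langle x,y\rangle-\hat\varphi(x)-\hat\psi(y))/\varepsilon}$ [Csi75].

#### 2.2.1 The entropic Brenier map

The estimator is the conditional mean of $y$ given $x$ under this plan, extended to all $x\in\mathbb R^d$ by
$$\hat T_\varepsilon(x):=\frac{\int y\,e^{(\langle x,y\rangle-\hat\psi(y))/\varepsilon}\,dQ_n(y)}{\int e^{(\langle x,y\rangle-\hat\psi(y))/\varepsilon}\,dQ_n(y)}.$$

We rewrite it in terms of the population functions $\ell_j$. For a nonzero $w\in[0,\infty)^J$, let
$$\pi_j^w(x):=\frac{w_je^{\ell_j(x)/\varepsilon}}{\sum_kw_ke^{\ell_k(x)/\varepsilon}},\qquad T^w:=\sum_j\pi_j^w\,y_j .$$
Rescaling $w$ does not change these functions. Put $\hat w_j:=Q_n(\{y_j\})\,e^{(\psi_j-\hat\psi(y_j))/\varepsilon}$ if $y_j$ was observed, and $\hat w_j:=0$ otherwise. Then
$$\hat T_\varepsilon=T^{\hat w},\qquad \int\pi_j^{\hat w}\,dP_n=Q_n(\{y_j\})\quad\text{for all }j\in[J].\tag{1}$$
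The second identity says that the second marginal of the plan is $Q_n$. We use nothing about the estimator beyond (1).

#### 2.2.2 Related work

The closest work is [PDNW23], whose theorem we reprove. The bias of semi-discrete entropic transport is studied in [ANWS22, Del22, DNWP24, SGK25]. Other estimators of semi-discrete maps are analyzed in [GGVW25], which uses stochastic gradients, and in [CPP26], which uses unregularized empirical potentials. Kato and Wang [KW26] also compare $\hat T_\varepsilon$ directly with $T_0$, without a bias–variance decomposition. They assume a smooth, strongly convex Brenier potential, which excludes discrete targets.

Our ingredients have the following antecedents.

- The slab estimate (2) below is standard. Localization of the error near cell boundaries underlies the bias bound of [PDNW23], and the case $a=0$ is essentially [SGK25, Lemma 1(i)].
- Monotonicity of cell masses in the dual weights is the basis of the Oliker–Prussner method [OP88]. See [BK20] for stability of Laguerre cells, and [LS25] for comparison principles that cover entropic transport.
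- Isoperimetry across a bipartition of the cells is used in [KMT19] to prove strong concavity of the dual.
- Averaging over random segments, as in Lemma B.1, is a classical route to Poincaré inequalities; compare the segment inequality of [CC96].

What we add is the reduction of the two-sample entropic problem to finitely many fixed test functions, and a lower bound on their means that is uniform in the positions of the atoms.

## 3 Statistical performance of the entropic estimator

We work under the assumptions of [PDNW23].

**(A)** The support $\Omega\subseteq B(0;R)$ of $P$ is compact and convex, and the density of $P$ satisfies $0<p_{\min}\le p\le p_{\max}<\infty$ on $\Omega$.

**(B)** $Q=\sum_{j=1}^Jq_j\delta_{y_j}$, where the atoms $y_j\in B(0;R)$ are distinct and every $q_j\ge q_{\min}>0$.

**Theorem 3.1.** *Assume (A) and (B). There is a constant $C$, depending only on $J,p_{\min},p_{\max},q_{\min}$ and $R$, such that for every $n\ge1$ and $\varepsilon>0$,*
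$$\mathbb E\|\hat T_\varepsilon-T_0\|_{L^2(P)}^2\le C\big(\varepsilon+n^{-1/2}\big).$$
*Moreover, for each $t\ge0$, with probability at least $1-e^{-t}$,*
$$\|\hat T_\varepsilon-T_0\|_{L^2(P)}^2\le C\Big(\varepsilon+\sqrt{(1+t)/n}\Big).$$

If $J=1$ the error is zero, so we assume $J\ge2$.

We first fix the constants. For $X\sim P$ and any unit vector $u$, the variable $\langle X,u\rangle$ has density at most $M:=p_{\max}\omega_{d-1}R^{d-1}$. It takes values in $[-R,R]$, so $2RM\ge1$. Set
$$K:=2RM,\qquad \kappa:=\frac{q_{\min}\,p_{\min}}{2^{d+1}p_{\max}},\qquad C_0:=\log\frac{2KJ^3}{\kappa},\qquad c_0:=\frac{\kappa}{8JR^2}.$$
Note that $K\ge1$ and $C_0\ge1$.

*Remark 3.2 (The dimension).* Assumption (A) forces $p_{\max}\omega_dR^d\ge1$, while $\omega_dR^d\to0$ as $d\to\infty$. Hence $d$ is bounded in terms of $p_{\max}$ and $R$. The constants above are therefore controlled by the five parameters in Theorem 3.1, which are those of [PDNW23, Remark 3.2]. Remark B.2 shows how to remove the factor $2^d$.

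The theorem follows from two deterministic facts. The first says that balanced weights give an accurate map.

**Proposition 3.3.** *Assume (A) and (B), and let $a\ge0$. If a nonzero $w\in[0,\infty)^J$ satisfies $\max_jw_j\le e^{a/\varepsilon}\min_jw_j$, then*
$$\|T^w-T_0\|_{L^2(P)}^2\le KJ^2(a+\varepsilon).$$

The second says that a group of atoms whose weights are raised receives too much mass. For a nonempty proper subset $S\subset[J]$ and $g>0$, define
$$\sigma_{S,g}:=\frac{\sum_{k\in S}e^{(\ell_k+g)/\varepsilon}}{\sum_{k\in S}e^{(\ell_k+g)/\varepsilon}+\sum_{k\notin S}e^{\ell_k/\varepsilon}}.$$
This is $\sum_{k\in S}\pi_k^w$ for the weights $w$ equal to $e^{g/\varepsilon}$ on $S$ and to $1$ elsewhere. It does not depend on the data.

**Proposition 3.4.** *Assume (A) and (B). If $S\subset[J]$ is nonempty and proper, and $C_0\varepsilon\le g\le4R^2$, then*
$$\int\sigma_{S,g}\,dP\ge Q(S)+c_0g.$$

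The two propositions are proved in Appendices A and B.

### Proof of Theorem 3.1

Write $\mathcal L:=\|\hat T_\varepsilon-T_0\|_{L^2(P)}^2$. We claim that for each $g\ge C_0\varepsilon$,
$$\mathbb P(\mathcal L>KJ^3g)\le2^Je^{-nc_0^2g^2/2}.\tag{$*$}$$
Since $\mathcal L\le4R^2$, we may assume $g\le4R^2$.

Suppose that $\mathcal L>KJ^3g$. As $\varepsilon\le g$, Proposition 3.3 with $a=(J-1)g$ shows that
$$\max_j\hat w_j>e^{(J-1)g/\varepsilon}\min_j\hat w_j.$$
When the weights are sorted in decreasing order, some weight must therefore exceed $e^{g/\varepsilon}$ times the next one. Let $S$ be the set of indices above this gap. After rescaling, $\hat w_k\ge e^{g/\varepsilon}$ for $k\in S$ and $\hat w_k\le1$ for $k\notin S$. This holds even if some weights vanish.

The ratio $u/(u+v)$ is nondecreasing in $u$ and nonincreasing in $v$, so $\sum_{k\in S}\pi_k^{\hat w}\ge\sigma_{S,g}$ pointwise. By (1), $Q_n(S)\ge\int\sigma_{S,g}\,dP_n$. Equivalently,
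$$\frac1n\sum_{m=1}^n\xi_m^S\le0,\qquad\text{where }\ \xi_m^S:=\sigma_{S,g}(X_m)-\sum_{k\in S}\mathbf 1\{Y_m=y_k\}.$$

For each fixed nonempty proper $S$, the variables $\xi_m^S$ are i.i.d. with values in $[-1,1]$. By Proposition 3.4, their mean is at least $c_0g$. Hoeffding's inequality [Hoe63] states that an average of $n$ independent $[-1,1]$-valued variables falls at least $s>0$ below its mean with probability at most $e^{-ns^2/2}$. A union bound over $S$ proves $(*)$.

Now take $g=C_0\varepsilon+c_0^{-1}\sqrt{2(J+t)/n}$ in $(*)$. The right side is at most $e^{-t}$, which gives the tail bound. It also shows that $\mathcal L$ is stochastically dominated by $KJ^3\big(C_0\varepsilon+c_0^{-1}\sqrt{2(J+\tau)/n}\big)$, where $\tau$ is exponential with mean one. By Jensen's inequality,
$$\mathbb E\mathcal L\le KJ^3\Big(C_0\varepsilon+c_0^{-1}\sqrt{2(J+1)/n}\Big).\qquad\square$$

## 4 Comparison with the 1NN estimator

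The two results of this section are due to [PDNW23], up to constants and the range of $d$. We prove them so that the whole theorem is established here.

Let $P$ be uniform on $[-1/2,1/2]^d$ and let $v:=(1/2,0,\dots,0)$. For $0\le r\le1/4$, set
$$Q^{(r)}:=(\tfrac12-r)\delta_{-v}+(\tfrac12+r)\delta_v.$$
These measures satisfy (A) and (B) with $q_{\min}=1/4$. By Proposition 2.1, the optimal map from $P$ to $Q^{(r)}$ is $T^{(r)}(x)=\operatorname{sign}(x_1+r)\,v$.

### 4.1 Optimality of the rate

The following is the two-point argument of [PDNW23, Proposition 4.1]. It shows that the rate $n^{-1/2}$ cannot be improved over any class containing these examples. One such class consists of the measures on the cube with at most $J$ atoms, for any $J\ge2$.

**Proposition 4.1.** *For every $n\ge1$ and every estimator $\hat T$,*
$$\sup_{0\le r\le1/4}\mathbb E_{Q^{(r)}}\|\hat T-T^{(r)}\|_{L^2(P)}^2\ge\frac1{32\sqrt n}.$$

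*Proof.* Let $r=1/(4\sqrt n)$. Since $\|T^{(r)}-T^{(0)}\|_{L^2(P)}^2=r$, every map $T$ satisfies
$$\|T-T^{(0)}\|_{L^2(P)}^2+\|T-T^{(r)}\|_{L^2(P)}^2\ge r/2.$$
Integrate this, with $T=\hat T$, against the minimum of the two laws of the data. The two risks then sum to at least $(r/2)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between those laws.

The $X$-sample has the same law under both hypotheses, and
$$\mathrm{KL}(Q^{(r)}\|Q^{(0)})\le\chi^2(Q^{(r)}\|Q^{(0)})=4r^2.$$
Pinsker's inequality gives $\mathrm{TV}\le\sqrt{2nr^2}\le1/2$. Hence one of the two risks is at least $r/8$. $\square$

### 4.2 Suboptimality of the 1NN estimator

The estimator $\hat T_{\mathrm{1NN}}$ of [MBNWW21] first matches the two samples optimally. It then sends $x$ to the partner of the sample point $X_m$ nearest to $x$.

**Proposition 4.2.** *For $P$ as above, $Q=Q^{(0)}$, and all $n,d\ge1$,*
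$$\mathbb E\|\hat T_{\mathrm{1NN}}-T_0\|_{L^2(P)}^2\ge\frac{\omega_d}{24^{d+1}}\,n^{-1/d}.$$

Thus $\hat T_{\mathrm{1NN}}$ misses the minimax rate when $d\ge3$. The proof, in Appendix C, uses only that the estimator is constant on the Voronoi cells of the $X$-sample.

## 5 Conclusion

Under (A) and (B), the minimax rate of the entropic map follows from its softmax form and its marginal constraint. Monotonicity replaces the random weights by finitely many deterministic ones, so one scalar concentration inequality handles both samples. The population entropic map never appears. Accordingly, we neither use nor recover the intermediate bound $O(\varepsilon^{-1}n^{-1})$ for estimating that map [PDNW23, Theorem 3.7].

## A Proof of Proposition 3.3

For $i\ne j$, put $\delta_{ij}:=2R\|y_i-y_j\|$, so that $\|y_i-y_j\|^2\le\delta_{ij}\le4R^2$. Under $P$, the variable $\ell_i-\ell_j$ has density at most $M/\|y_i-y_j\|=K/\delta_{ij}$, and it is nonnegative on $L_i$. Hence, for $a\ge0$,
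$$\int_{L_i}\min\{1,e^{(a+\ell_j-\ell_i)/\varepsilon}\}\,dP\le\frac K{\delta_{ij}}\int_0^\infty\min\{1,e^{(a-u)/\varepsilon}\}\,du=\frac{K(a+\varepsilon)}{\delta_{ij}}.\tag{2}$$

The hypothesis makes all the weights positive and gives $\pi_j^w\le\min\{1,e^{(a+\ell_j-\ell_i)/\varepsilon}\}$. By Jensen's inequality and (2),
$$\|T^w-T_0\|_{L^2(P)}^2\le\sum_{i\ne j}\|y_i-y_j\|^2\int_{L_i}\pi_j^w\,dP\le KJ^2(a+\varepsilon).\qquad\square$$

## B Proof of Proposition 3.4

Let
$$A:=\bigcup_{k\in S}L_k,\qquad D:=\Big\{x\in\Omega\setminus A:\ \varphi_0(x)\le\max_{k\in S}\ell_k(x)+g\Big\}.$$
Thus $P(A)=Q(S)$, and $D$ is the region gained by the cells in $S$ when their affine functions are raised by $g$.

**Lemma B.1.** *For all $i\in S$ and $j\notin S$, we have $P(D)\ge\kappa\min\{1,g/\delta_{ij}\}$.*

The cells $L_i$ and $L_j$ need not be adjacent. The factor $1/\delta_{ij}$ matches the one in (2), which is why the spacing of the atoms drops out.

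*Proof.* Take $x\in L_i$ and $z\in L_j$, each belonging to only one cell. Consider the path that travels from $x$ to $z$ and then waits there:
$$x_t:=x+\min\{t,1\}(z-x),\qquad0\le t\le2.$$
It stays in $\Omega$ by convexity. We first show that it spends time at least $\min\{1,g/\delta_{ij}\}$ in $D$.

On $[0,1]$, the function $f(t):=\varphi_0(x_t)$ is convex. It equals $\ell_i(x_t)$ near $0$ and $\ell_j(x_t)$ near $1$, so its slopes lie between $\langle z-x,y_i\rangle$ and $\langle z-x,y_j\rangle$. This interval has length at most $\delta_{ij}$.

Let $s\in(0,1)$ be the last time the path is in the closed set $A$, and choose $k\in S$ with $x_s\in L_k$. The affine function $t\mapsto\ell_k(x_t)$ supports $f$ at $s$, so its slope lies in the same interval. Therefore
$$\varphi_0(x_t)-\ell_k(x_t)\le(t-s)\,\delta_{ij}\qquad\text{for }s\le t\le1.$$
The inequality persists for $1\le t\le2$, where the left side is constant. Hence $x_t\in D$ whenever $s<t\le s+\min\{1,g/\delta_{ij}\}$.

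Now draw $x\sim P(\cdot\mid L_i)$ and $z\sim P(\cdot\mid L_j)$ independently. Almost surely each lies in only one cell, and both have densities at most $p_{\max}/q_{\min}$. In the convex combination $x_t$, one endpoint has coefficient at least $1/2$. Conditioning on the other endpoint shows that $x_t$ has density at most $2^dp_{\max}/q_{\min}$. Since $\operatorname{vol}(D)\le P(D)/p_{\min}$, Fubini's theorem gives
$$\min\{1,g/\delta_{ij}\}\le\int_0^2\mathbb P(x_t\in D)\,dt\le\frac{2^{d+1}p_{\max}}{q_{\min}\,p_{\min}}\,P(D)=\frac{P(D)}\kappa.\qquad\square$$

*Proof of Proposition 3.4.* Write $\sigma=\sigma_{S,g}$ and
$$\lambda:=\max_{i\in S,\,j\notin S}\min\{1,g/\delta_{ij}\}.$$
Since $g$ and all the $\delta_{ij}$ are at most $4R^2$, we have $\lambda\ge g/(4R^2)$. We compare the mass gained outside $A$ with the mass lost inside $A$:
$$\int\sigma\,dP-Q(S)=\int_{\Omega\setminus A}\sigma\,dP-\int_A(1-\sigma)\,dP.$$

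On $D$, a largest one of the $J$ terms in the denominator of $\sigma$ also appears in its numerator. So $\sigma\ge1/J$ on $D$, and by Lemma B.1 the gain is at least $\kappa\lambda/J$.

For $i\in S$, we have $1-\sigma\le e^{-g/\varepsilon}\sum_{j\notin S}e^{(\ell_j-\ell_i)/\varepsilon}$, and each summand is at most $1$ on $L_i$. Apply (2) with $a=0$, and then use $\varepsilon\le g$ and $K\ge1$. The loss is at most
$$e^{-g/\varepsilon}\sum_{i\in S,\,j\notin S}\min\{1,K\varepsilon/\delta_{ij}\}\le e^{-C_0}J^2K\lambda=\frac{\kappa\lambda}{2J}.$$
The difference is therefore at least $\kappa\lambda/(2J)\ge c_0g$. $\square$

*Remark B.2 (Better constants).* This refinement is not needed for Theorem 3.1. Suppose two compactly supported laws have densities at most $b$, and $(x,z)$ is their optimal coupling for the quadratic cost. Then $(1-t)x+tz$ has density at most $b$ for every $t\in[0,1]$. This follows from the displacement convexity of $\rho\mapsto\int\rho^m$ [McC97] on letting $m\to\infty$. Using this coupling in Lemma B.1 allows $\kappa=q_{\min}p_{\min}/(2p_{\max})$. In addition, $M$ may be replaced throughout by any upper bound on the densities of the one-dimensional marginals of $P$. After these two changes, $d$ no longer appears explicitly in the constants.

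## C Proof of Proposition 4.2

Let $h:=n^{-1/d}/12$ and $U:=(0,h)\times[-1/4,1/4]^{d-1}$. For $x\in U$, let $x'$ be its reflection across $\{x_1=0\}$, and let $\bar x:=(x+x')/2$. Then $T_0(x)=v$ and $T_0(x')=-v$.

The ball $B(\bar x;3h)$ lies in the cube and has volume at most $(6h)^d\le1/(2n)$. Consider the event that one point of the $X$-sample lies in $B(\bar x;h)$ and all the others lie outside $B(\bar x;3h)$. Its probability is at least
$$n\,\omega_dh^d\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac{\omega_d}{2\cdot12^d}.$$

On this event, that sample point is at distance less than $2h$ from both $x$ and $x'$, and all the others are at distance more than $2h$ from both. So $\hat T_{\mathrm{1NN}}$ takes a common value $u$ at $x$ and $x'$. The squared errors at these two points sum to
$$\|u-v\|^2+\|u+v\|^2\ge2\|v\|^2=\tfrac12.$$

The set $U$ is disjoint from its reflection and has volume $h\,2^{1-d}$. Integrating over $x\in U$ gives
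$$\mathbb E\|\hat T_{\mathrm{1NN}}-T_0\|_{L^2(P)}^2\ge h\,2^{1-d}\cdot\frac{\omega_d}{2\cdot12^d}\cdot\frac12=\frac{\omega_d}{24^{d+1}}\,n^{-1/d}.\qquad\square$$
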